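# The Power and the Price of Depth in Federated Multi-Level Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated multi-level compositional training applies an outer loss to the average, over devices, of $K$ local gradient steps. This inner function is also one round of FedAvg. We determine what depth buys and what it costs when the local losses are convex and $L$-smooth. With step size $1/L$ and auxiliary coordinates, two devices can reproduce, on any bounded set, every map with Lipschitz constant at most $\cos^{K+1}\frac{\pi}{K+1}$. This constant is sharp. For strongly convex losses, let $1-1/\kappa$ be the contraction factor of the inner function. A server that sees only the averaged model then needs

$$\Theta\big(\kappa^{\frac{K+1}{K+3}}\log(1/\epsilon)\big)$$

rounds to find the fixed point. The exponent is $1/2$ for one level and $3/5$ for two, and it tends to one. A new method with momentum of fractional order $2/(K+1)$ attains the bound, and no deterministic server method improves on it. We also find the exact exponent for other step sizes.

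## 1. Introduction

Compositional training improves federated AUC maximization by taking a gradient step on an auxiliary loss before evaluating the AUC loss (Zhang et al., 2023). Zhang et al. (2024) found that several such steps work better than one. This led them to a minimax problem whose inner function $G$ averages $K$-step gradient trajectories over devices. They proved a *level-independent* rate, in which $K$ changes the constants but not the exponent.

Their analysis treats the levels as arbitrary smooth maps. It therefore does not explain how $K$ gradient steps differ from one. The same gap appears in the study of FedAvg (McMahan et al., 2017), whose round map is exactly $G$. Server optimizers apply momentum to $x-G(x)$ as though it were a gradient (Reddi et al., 2021). It is a gradient for $K=1$ and for quadratic losses, but in general it is not (Charles & Rush, 2022). Viewing $G$ only as a contraction does not help, because general contractions admit only constant-factor acceleration (Park & Ryu, 2022).

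This leaves a basic question: **Which maps can $K$ levels of gradient steps produce, and how does the answer affect the number of communication rounds?**

We give two sharp answers for convex losses. For step size $1/L$, both are governed by the angle $\pi/(K+1)$.

- We prove an exact depth hierarchy. Two devices, each repeating steps on a single loss, realize every map with Lipschitz constant at most $r_K=\cos^{K+1}\frac{\pi}{K+1}$. No number of devices achieves a larger constant.
- We develop a server method that finds the fixed point of $G$ in $O(\kappa^{(K+1)/(K+3)}\log(\kappa/\epsilon))$ rounds, with no bound on heterogeneity. To our knowledge, it is the first to improve the exponent in the contraction bound $O(\kappa\log(1/\epsilon))$ for general strongly convex losses and $K\ge2$.
- We prove a matching lower bound. The optimal rate for this problem is therefore *level-dependent*.

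*Table 1. The two laws for step size $1/L$.*

| Number of levels $K$ | 1 | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Lipschitz constant $r_K$ | 0 | 1/8 | 1/4 | 27/64 | 1 |
| Optimal exponent of $\kappa$ | 1/2 | 3/5 | 2/3 | 3/4 | 1 |

## 2. Related Work

### 2.1. Federated and Multi-Level Optimization

Yang et al. (2019) obtained rates for stochastic multi-level problems whose exponents grow with $K$. Balasubramanian et al. (2022) obtained level-independent exponents. Later work treats federated problems (Zhang et al., 2024; Gao, 2024) and momentum methods (Jiang et al., 2026). These results concern stationary points of general compositions and use Jacobians of the levels.

Malinovsky et al. (2020) analyzed local methods as fixed-point iterations and obtained the contraction rate. For quadratic losses, Charles & Konečný (2021) identified a surrogate objective, so classical acceleration applies. Charles & Rush (2022) studied when such a surrogate exists and showed that it can fail to exist. Methods such as ProxSkip (Mishchenko et al., 2022) accelerate by modifying the local updates. We leave the local updates unchanged.

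### 2.2. Compositions of Gradient Steps

**Linear Maps.** Oikhberg (1999) studied which operators are products of orthogonal projections. The numerical range of such a product lies in a sector with vertex at $1$; see Badea & Seifert (2016). The rank-one family in our Lemma A.5 is known from the study of Bargmann invariants (Fernandes et al., 2024). Relating the shape of a spectrum to optimal linear iterations is classical (Eiermann et al., 1985; Azizian et al., 2020). These spectral arguments do not give global rates for nonlinear maps.

**Nonlinear Maps.** Cycles of three or more convex projections have no variational characterization (Baillon et al., 2012). In place of a potential, our upper bound uses the multipliers of Zames & Falb (1968), with exponential weights as in Lessard et al. (2016). Its coefficients come from discrete fractional calculus (Lubich, 1986).

Our realization theorem builds on the lifting of a contraction to a continuous motion (Alexander, 1985) and on convex interpolation (Taylor et al., 2017). The lower bound follows the resisting-oracle method (Nemirovski & Yudin, 1983). It replaces the tridiagonal matrix of Nesterov (2004) by the shifted fractional difference of Meerschaert & Tadjeran (2004).

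## 3. Federated Multi-Level Compositions

### 3.1. Preliminaries

Zhang et al. (2024) study $\min_x\max_y f(G(x),y)$, where $f$ is the AUC loss and

$$G=\frac1N\sum_{n=1}^N g_n^{(K)}\circ\cdots\circ g_n^{(1)},\qquad g_n^{(k)}(x)=x-\eta\nabla\mathcal L_n^{(k)}(x),\quad x\in\mathbb R^{d_1}. \tag{1}$$

We call $G$ *tied* if each device uses the same loss at every level. Our upper bounds allow untied losses, and our constructions are tied.

For $\mu$-strongly convex and $L$-smooth losses, define

$$\sigma=1-\eta\mu,\qquad h=\frac{\eta(L-\mu)}{\sigma},\qquad \lambda=\sigma^K.$$

Here $h$ is an effective step size and $\lambda$ bounds the Lipschitz constant of $G$. The choice $\eta=1/L$ gives $h=1$. When $\mu>0$, we also write

$$\kappa=\frac1{1-\lambda},\qquad \nu=\frac{1-\lambda}{\lambda}.$$

For $\eta=1/L$, we have $\kappa=\Theta(1+L/(K\mu))$.

### 3.2. Problem Definition

Our first problem concerns expressiveness. We say that $G$ **realizes** a map $\mathcal T:\mathcal X\subset\mathbb R^d\to\mathbb R^d$ if

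$$G(x,0)=(\mathcal T(x),0)\qquad\text{for all }x\in\mathcal X.$$

The $d_1-d$ auxiliary coordinates start at zero and must return to zero.

Our second problem concerns communication. A **server method** starts from $0$, which loses no generality by translation. In each round it chooses a point using its previous observations and receives the value of $G$ there. After $T$ rounds it outputs $x_T$. This model includes the server optimizers of Reddi et al. (2021) under full participation and exact local gradients.

The goal is to approximate the fixed point $x^\star=G(x^\star)$. Equivalently, the server solves the compositional minimax problem

$$\min_x\max_y\ \langle x-G(x),y\rangle-\tfrac12\|y\|^2 . \tag{2}$$

The point $x^\star$ is the limit of FedAvg. If the losses share a minimizer, it is that minimizer. In general it need not minimize their average.

**Key Challenges.** First, **there is no objective whose gradient is $x-G(x)$**, so the usual proofs of acceleration do not apply. Second, **tied quadratic losses are not hard instances**. Their inner function has a symmetric Jacobian at every depth, so the lower bound needs a nonlinear construction.

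### 3.3. Algorithm

For $\phi\in[0,\pi/2]$, let $\chi(\phi)=\arg\big((2-h)\cos\phi+\mathrm ih\sin\phi\big)$. For $0<h<2$, this function increases from $0$ to $\pi/2$. Define $\phi_\star\in(0,\pi/2]$ and $\alpha\in(0,1]$ by

$$\phi_\star+K\chi(\phi_\star)=\pi,\qquad \alpha=2\phi_\star/\pi. \tag{3}$$

When $h=1$, this gives $\phi_\star=\pi/(K+1)$ and $\alpha=2/(K+1)$.

The momentum weights are defined by $(1-\zeta)^\alpha=1-\sum_{j\ge1}m_j\zeta^j$. Thus $m_1=\alpha$ and $m_{j+1}=m_j(j-\alpha)/(j+1)$. They are nonnegative and nonincreasing, and they sum to one.

Finally, let $\rho\in(0,1)$ solve

$$(1-\rho^2)^\alpha=\frac{\rho\nu}{\pi}\Big(\frac1{1-\rho}+\frac12\Big). \tag{4}$$

There is exactly one solution, since the left side decreases from $1$ to $0$ and the right side increases from $0$ to $\infty$.

**Algorithm 1** Fractional Server Momentum

**Input:** $\lambda,\alpha,\rho$, and $x_0=z_0=0$. For $t=0,\dots,T-1$:

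1. Broadcast $x_t$ and receive $G(x_t)$.
2. Set $u_t=x_t-G(x_t)/\lambda$.
3. Set $z_{t+1}=\rho\,(z_t-u_t/\pi)$.
4. Set $x_{t+1}=\sum_{j=1}^{t+1}m_j\rho^{2j}x_{t+1-j}+z_{t+1}-\frac{\rho}{2\pi}u_t$.

For $K=1$, only $m_1$ is nonzero and this is an ordinary momentum method. For $K\ge2$, the server stores its past iterates. The devices compute and communicate exactly as in FedAvg.

## 4. Theoretical Analysis

**Assumption 4.1.** Every $\mathcal L_n^{(k)}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0\le\mu<L$. The step size satisfies $0<\eta<2/(L+\mu)$.

**Theorem 4.2** (Expressiveness). *Let $\mu=0$, $\eta=1/L$, and $r_K=\cos^{K+1}\frac\pi{K+1}$.*

*(a) Every $r_K$-Lipschitz map from a bounded subset of $\mathbb R^d$ to $\mathbb R^d$ is realized by a tied inner function satisfying Assumption 4.1, with $N=2$ and $d_1=3d+1$.*

*(b) Every inner function satisfying Assumption 4.1 obeys*

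$$\langle G(x)-G(x'),x-x'\rangle\ge-r_K\|x-x'\|^2\qquad\text{for all }x,x'.$$

*Hence $x\mapsto-rx$ cannot be realized on a ball when $r>r_K$.*

*Remark 4.3.* The sequence $r_K$ is strictly increasing, so every depth realizes maps that no smaller depth does. The theorem also gives the exact worst-case approximation error in every dimension:

$$\sup_{\mathcal T\ 1\text{-Lipschitz}}\ \inf_G\ \sup_{\|x\|\le R}\|G(x,0)-(\mathcal T(x),0)\|=(1-r_K)R\sim\frac{\pi^2R}{2K}.$$

For the upper bound, realize $\mathcal T(0)+r_K(\mathcal T-\mathcal T(0))$. For the lower bound, take $\mathcal T(x)=-x$ and apply (b) at antipodal points.

**Theorem 4.4** (Upper bound). *Under Assumption 4.1 with $\mu>0$, Algorithm 1 satisfies*

$$\|x_T-x^\star\|\le25\sqrt\kappa\,\exp\!\big(-T\,(4\pi\kappa)^{-1/(1+\alpha)}\big)\,\|x^\star\|.$$

**Theorem 4.5** (Lower bound). *Fix $K,L,\mu,\eta$ as in Assumption 4.1, with $\mu>0$ and $\kappa\ge2$. For every $T$ there is a dimension $d_1$ with the following property. For every deterministic server method, some tied inner function with $N=2$ satisfies Assumption 4.1 and*

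$$\|x_T-x^\star\|\ge\tfrac12\exp\!\big(-CT\kappa^{-1/(1+\alpha)}\big)\,\|x^\star\|>0.$$

*The constant $C$ depends only on $K$ and $h$. For $\eta=1/L$, it is absolute.*

*Remark 4.6.* For relative accuracy $\epsilon\le1/(2\kappa)$, the optimal number of rounds is $\Theta(\kappa^{1/(1+\alpha)}\log(1/\epsilon))$. By Eq. (3), the exponent exceeds $1/2$ whenever $K\ge2$, at every step size. For $\eta=1/L$, the complexity is

$$\Theta\big(\kappa^{\frac{K+1}{K+3}}\log(1/\epsilon)\big)$$

with absolute constants. The best possible gain over the contraction bound is then of order $\kappa^{2/(K+3)}$. It becomes a constant once $K$ is of order $\log\kappa$.

**Corollary 4.7** (Convex losses). *Under Assumption 4.1 with $\mu=0$ and $\eta=1/L$, suppose that $G$ has a fixed point $x^\star$. For $\epsilon\le1/16$, a point with $\|x-G(x)\|\le\epsilon\|x^\star\|$ can be found in $O(\epsilon^{-\frac{K+1}{K+3}}\log(1/\epsilon))$ rounds. Deterministic server methods need $\Omega(\epsilon^{-\frac{K+1}{K+3}})$ rounds in the worst case.*

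*Remark 4.8.* Theorem 4.5 concerns Eq. (2) with access to values of $G$, and its instances have no prescribed bound on heterogeneity. It does not conflict with the rate of Zhang et al. (2024), which uses Jacobians and measures stationarity of a different objective.

**Proof sketch of Theorem 4.4.** Along any sequence of queries, each level satisfies a convexity inequality for fractional differences of every order up to one. Adding these inequalities over levels leaves a quadratic form given by a $K\times K$ triangular matrix. A difference of order $\alpha$ rotates this form by at most $\alpha\pi/2$ in the frequency domain. Eq. (3) is the largest rotation that keeps it nonnegative. Algorithm 1 turns the resulting inequality into a telescoping sum.

**Unique Challenge.** Theorems 4.2 and 4.5 need one convex loss to act differently at different levels. We add a coordinate that serves as a clock, and use its curvature to join $K$ convex functions into one. The second device runs a mirror image of the first, so averaging erases the clock and the other auxiliary coordinates.

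## 5. Conclusion

For convex losses, additional levels make the federated inner function more expressive and harder to accelerate. We determined both effects sharply and gave an optimal server method. The results assume exact gradients, and the lower bound covers deterministic methods. Freshly sampled minibatches, randomized servers, and the nonconvex losses of deep AUC training are not covered.

## A. Appendix: Theoretical Proof

We use the following standard facts (Moreau, 1965). A function $F$ is convex and $1$-smooth if and only if it is the envelope $F(x)=\min_y\{f(y)+\frac12\|x-y\|^2\}$ of a proper closed convex function $f$. In that case,

$$p=\nabla F(x)\iff p\in\partial f(x-p). \tag{5}$$

We call $x\mapsto x-h\nabla F(x)$ an *$h$-step*. Assumption 4.1 gives $0<\sigma\le1$ and $0<h<2$, so $h$-steps are nonexpansive. Let $\mathcal H$ be the class of averages of compositions of $K$ such steps.

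Throughout, $S$ is the $K\times K$ matrix with $1/h$ on the diagonal, $1$ below it, and $0$ above it.

**Lemma A.1.** *The levels allowed by Assumption 4.1 are exactly the maps $\sigma s$, where $s$ is an $h$-step. Moreover, $G=\lambda H$ for some $H\in\mathcal H$.*

*Proof.* The allowed losses are exactly $\mathcal L=\frac\mu2\|\cdot\|^2+(L-\mu)F$ with $F$ convex and $1$-smooth. For these, $x-\eta\nabla\mathcal L(x)=\sigma(x-h\nabla F(x))$.

If $s$ is an $h$-step and $c>0$, then so is $c^{-1}s(c\,\cdot)$, with potential $c^{-2}F(c\,\cdot)$. Thus $g_n^{(k)}(\sigma^{k-1}x)=\sigma^k\tilde s_{n,k}(x)$ for an $h$-step $\tilde s_{n,k}$. Composing and averaging proves the second claim. □

**Lemma A.2.** *Let $B(\phi)=\frac12(e^{\mathrm i\phi}S+e^{-\mathrm i\phi}S^\top)$. Then $B(0)\succ0$, the matrix $B(\phi_\star)$ is singular, and*

$$B(\phi)\succeq\tfrac12\big(1-|\phi|/\phi_\star\big)\mathbf 1\mathbf 1^\top\qquad\text{for }|\phi|\le\phi_\star.$$

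*Proof.* We have $B(0)=(\frac1h-\frac12)I+\frac12\mathbf 1\mathbf 1^\top\succ0$.

For $\phi\in(0,\pi/2]$, put $b=e^{\mathrm i\phi}$ and $\delta=2\cos(\phi)/h$. The matrix $2B(\phi)$ has $\delta$ on the diagonal, $b$ below it, and $\bar b$ above it. The determinant of $2B(\phi)+t\mathbf 1\mathbf 1^\top$ is affine in $t$, and this matrix is triangular at $t=-b$ and $t=-\bar b$. Since $\arg(\delta-\bar b)=\chi(\phi)$,

$$\det(2B(\phi))=\frac{b(\delta-\bar b)^K-\bar b(\delta-b)^K}{b-\bar b}=|\delta-b|^K\,\frac{\sin(\phi+K\chi(\phi))}{\sin\phi}.$$

This is positive on $(0,\phi_\star)$ and zero at $\phi_\star$. By continuity of eigenvalues, $B(\phi_\star)$ is positive semidefinite and singular.

For $0\le\phi\le\phi_\star$, concavity of the sine gives

$$B(\phi)=\frac{\sin\phi}{\sin\phi_\star}B(\phi_\star)+\frac{\sin(\phi_\star-\phi)}{\sin\phi_\star}B(0)\succeq\Big(1-\frac\phi{\phi_\star}\Big)B(0).$$

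Complex conjugation handles negative $\phi$. □

For a sequence $e$ that vanishes at negative times, define

$$(\mathcal Me)_t=e_t-\sum_{j=1}^tm_j\rho^je_{t-j}.$$

This is convolution with the coefficients of $(1-\rho\zeta)^\alpha$.

**Lemma A.3** (Fractional monotonicity). *Let $H\in\mathcal H$, $A=I-H$, and $\rho\in(0,1)$. For arbitrary points $x^\star,x_0,\dots,x_T$, set*

$$e_t=\rho^{-t}(x_t-x^\star),\qquad a_t=\rho^{-t}\big(A(x_t)-A(x^\star)\big)$$

*for $0\le t\le T$, and set both to zero otherwise. Then*

$$\sum_{t=0}^T\langle a_t,(\mathcal Me)_t\rangle\ge\frac1{4\pi}\sum_{t=0}^{T+1}\|a_t-a_{t-1}\|^2. \tag{6}$$

*Proof.* The left side is linear in $a$ and the right side is convex in $a$. It therefore suffices to treat a single composition.

Let $d_k(x)$ be the vector subtracted at level $k$ when the input is $x$. Put $y_k(x)=x-\sum_jS_{kj}d_j(x)$. Then $A=\sum_kd_k$, and Eq. (5) gives $d_k(x)\in\partial(hf_k)(y_k(x))$ for a convex function $f_k$. Define

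$$d_{k,t}=\rho^{-t}\big(d_k(x_t)-d_k(x^\star)\big),\qquad y_{k,t}=\rho^{-t}\big(y_k(x_t)-y_k(x^\star)\big),$$

again with value zero outside $0\le t\le T$.

We first treat one level. The convex function

$$\varphi(y)=hf_k(y_k(x^\star)+y)-hf_k(y_k(x^\star))-\langle d_k(x^\star),y\rangle$$

is nonnegative and vanishes at $0$. It has subgradient $\rho^td_{k,t}$ at $\rho^ty_{k,t}$. Write $\Psi_t=\rho^{-2t}\varphi(\rho^ty_{k,t})\ge0$. The subgradient inequality, followed by Jensen's inequality with the remaining weight placed at $0$, gives

$$\langle d_{k,t},(\mathcal My_k)_t\rangle\ge\Psi_t-\rho^{-2t}\varphi\Big(\sum_{j=1}^tm_j\rho^{2j}\rho^{t-j}y_{k,t-j}\Big)\ge\Psi_t-\sum_{j=1}^tm_j\Psi_{t-j}.$$

The sum over $0\le t\le T$ is nonnegative because $\sum_jm_j=1$.

We now add the levels. Since $e_t=y_{k,t}+\sum_jS_{kj}d_{j,t}$ for every $k$,

$$\sum_t\langle a_t,(\mathcal Me)_t\rangle\ge\sum_{k,j}S_{kj}\sum_t\langle d_{k,t},(\mathcal Md_j)_t\rangle. \tag{7}$$

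The right side splits over the coordinates of $\mathbb R^{d_1}$, so we bound one coordinate at a time. Let $\hat d(\omega)\in\mathbb C^K$ have entries $\sum_td_{k,t}e^{\mathrm it\omega}$. Put $\hat a=\mathbf 1^\top\hat d$ and $M(\omega)=(1-\rho e^{\mathrm i\omega})^\alpha$. By Parseval's identity, this coordinate contributes

$$\frac1{2\pi}\int_{-\pi}^\pi|M|\;\hat d^{\,*}B(\arg M)\,\hat d\;d\omega.$$

The point $1-\rho e^{\mathrm i\omega}$ lies on the segment from $1$ to $1-e^{\mathrm i\omega}$. Hence

$$|\arg M|\le\alpha(\pi-|\omega|)/2=\phi_\star(1-|\omega|/\pi).$$

Also $|1-e^{\mathrm i\omega}|\le|1-\rho e^{\mathrm i\omega}|+1-\rho\le2|1-\rho e^{\mathrm i\omega}|$. Since $\alpha\le1$, this gives $|M|\ge\sin(|\omega|/2)$. By Lemma A.2, the integrand is at least

$$\sin\frac{|\omega|}2\cdot\frac{|\omega|}{2\pi}\,|\hat a|^2\ge\frac1{4\pi}\,|1-e^{\mathrm i\omega}|^2\,|\hat a|^2.$$

Applying Parseval's identity again proves Eq. (6). □

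**Lemma A.4** (Tying the levels). *Let $X_0,\dots,X_K:\mathcal X\to\mathbb R^d\times\mathbb R^{d'}$ be bounded maps with $X_0(x)=(x,0)$. Put*

$$P_k=(X_{k-1}-X_k/\sigma)/h,\qquad Y_k=X_{k-1}-P_k.$$

*Suppose that there are bounded functions $\varphi_1,\dots,\varphi_K$ such that*

$$\varphi_k(x')\ge\varphi_k(x)+\langle P_k(x),Y_k(x')-Y_k(x)\rangle\qquad\text{for all }x,x'\in\mathcal X. \tag{8}$$

*Then the first block of $X_K$ is realized by a tied inner function satisfying Assumption 4.1, with $N=2$ and $d_1=d+d'+1$.*

*Proof.* Define a scalar clock by $s_0=0$ and

$$p_k=(s_{k-1}-1)/4,\qquad s_k=\sigma(s_{k-1}-hp_k),\qquad y_k=s_{k-1}-p_k.$$

The recursion is $s_k=\sigma(1-h/4)s_{k-1}+\sigma h/4$, so $s_k$ is strictly increasing and the $y_k$ are distinct. Also $p_k=(y_k-1)/3$. With $v_k=(y_k-1)^2/6$, we get

$$v_l-v_k-p_k(y_l-y_k)=(y_l-y_k)^2/6. \tag{9}$$

For a scale $\Lambda>0$, assign to each pair $(k,x)$

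- the point $(Y_k(x),\Lambda y_k)$,
- the slope $(P_k(x),\Lambda p_k)$,
- the value $\varphi_k(x)+\Lambda^2v_k$.

For two pairs with the same $k$, the subgradient inequality is Eq. (8). For pairs with $k\ne l$, Eq. (9) supplies slack $\Lambda^2(y_l-y_k)^2/6$, while the other terms are bounded independently of $\Lambda$. All these inequalities therefore hold for large $\Lambda$.

Let $f$ be the supremum of the corresponding affine functions. It is finite and convex, and it has the assigned slopes as subgradients at the assigned points. By Eq. (5), its envelope $F$ satisfies

$$\nabla F(X_{k-1}(x),\Lambda s_{k-1})=(P_k(x),\Lambda p_k).$$

Set $\mathcal L_1=\frac\mu2\|\cdot\|^2+(L-\mu)F$. Gradient descent on $\mathcal L_1$ from $(x,0)$ then visits $(X_k(x),\Lambda s_k)$ for $k=0,\dots,K$.

Finally, set $\mathcal L_2(x,w)=\mathcal L_1(x,-w)$ for $w\in\mathbb R^{d'+1}$. Its trajectory from $(x,0)$ has the same first block and opposite auxiliary coordinates. Averaging proves the claim. □

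For the lower bound, write $(1-\zeta)^{1+\alpha}=\sum_{j\ge0}\gamma_j\zeta^j$, with $\gamma_j=0$ for $j<0$. Then $\gamma_0=1$ and $\sum_j|\gamma_j|\le4$. Define $Q\in\mathbb R^{d\times d}$ by

$$Q_{pl}=-\gamma_{l-p+1}=\frac1{2\pi}\int_{-\pi}^\pi\psi(\omega)e^{\mathrm i(p-l)\omega}d\omega,\qquad\psi(\omega)=-e^{-\mathrm i\omega}(1-e^{\mathrm i\omega})^{1+\alpha}.$$

Put $\beta=\pi/2-\phi_\star$. We have $\psi(-\omega)=\overline{\psi(\omega)}$, and for $0<\omega\le\pi$,

$$\arg\psi(\omega)=\beta(1-\omega/\pi),\qquad|\psi(\omega)|=\big(2\sin\tfrac\omega2\big)^{1+\alpha}\le2\omega. \tag{10}$$

In particular, $Q+Q^\top\succeq0$.

**Lemma A.5.** *There is $\tau=\tau(K,h)\in(0,1]$ such that, for every $d$, some matrices $V_0,\dots,V_K\in\mathbb R^{(K+1)d\times d}$ satisfy*

$$V_0^\top V_0=I,\qquad V_k^\top\Big(V_0-\sum_{j=1}^KS_{kj}V_j\Big)=0\ \ (k\ge1),\qquad V_0^\top\sum_{k=1}^KV_k=\tau Q. \tag{11}$$

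*For $h=1$, the number $\tau$ can be chosen independently of $K$.*

*Proof.* Call $a\in\mathbb C$ *admissible* if some Hermitian positive semidefinite matrix $(\Gamma_{jk})_{j,k=0}^K$ satisfies

$$\Gamma_{00}=1,\qquad\Gamma_{k0}=\sum_{j=1}^KS_{kj}\Gamma_{kj}\ \ (k\ge1),\qquad\sum_{k=1}^K\Gamma_{0k}=a.$$

It suffices to find such a matrix $\Gamma(\omega)$ for $a=\tau\psi(\omega)$ that is bounded and continuous on $(0,\pi]$. Indeed, extend it by $\Gamma(-\omega)=\overline{\Gamma(\omega)}$. The matrix with entry

$$\frac1{2\pi}\int_{-\pi}^\pi\Gamma_{jk}(\omega)e^{\mathrm i(p-l)\omega}d\omega$$

in row $(j,p)$ and column $(k,l)$ is real and positive semidefinite. Factoring it as $[V_0\cdots V_K]^\top[V_0\cdots V_K]$ gives Eq. (11).

Fix $\omega\in(0,\pi]$, and write $a=\tau\psi(\omega)$ and $\vartheta=\arg a$.

*General $h$.* Let $v\ne0$ be a null vector of $B(\phi_\star)$. Then $v^*Sv$ has positive real part and $\operatorname{Re}(e^{\mathrm i\phi_\star}v^*Sv)=0$. We can therefore scale $v$ so that $v^*Sv=e^{\mathrm i\beta}$.

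Write $a=se^{\mathrm i\beta}+t$, where

$$s=|a|\frac{\sin\vartheta}{\sin\beta},\qquad t=|a|\frac{\sin(\beta-\vartheta)}{\sin\beta}.$$

If $\beta=0$, use $s=0$ and $t=|a|$. In both cases $0\le s,t\le|a|$ and $t\ge|a|\omega/\pi$. Define

$$W=s\,vv^*+\frac{th}KI,\qquad c_k=\sum_jS_{kj}W_{kj},\qquad\Gamma=\begin{pmatrix}1&c^*\\c&W\end{pmatrix}.$$

The linear constraints hold because $\sum_k\bar c_k=s\,v^*Sv+t=a$. For a constant $C_1=C_1(K,h)$, Eq. (10) gives

$$\|c\|^2\le C_1|a|^2\le2C_1\tau\omega|a|\le2\pi C_1\tau t.$$

If $\tau\le h/(2\pi C_1K)$, then $W\succeq cc^*$, and hence $\Gamma\succeq0$.

*A uniform constant for $h=1$.* The preceding argument covers $K=1$. Let $K\ge2$, so that $\beta\ge\pi/6$. For $t\in[0,1]$ and $\xi=e^{2\pi\mathrm i/(K+1)}$, define

$$v_k=(\sqrt{1-t},\ \sqrt t\,\xi^k)\in\mathbb C^2,\qquad w_0=v_0,\qquad w_k=v_kv_k^*w_{k-1}.$$

Then $w_{k-1}-w_k$ is orthogonal to $w_k$. The Gram matrix of $w_0,\ w_0-w_1,\dots,w_{K-1}-w_K$ therefore shows that

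$$a'=1-w_0^*w_K=1-(1-z)^{K+1},\qquad z=t(1-\bar\xi),$$

is admissible. Since $1-\bar\xi=2\sin(\frac\pi{K+1})e^{\mathrm i\beta}$, we can choose $t\in[0,1]$ so that $(K+1)z=se^{\mathrm i\beta}$ with $s=\omega/12$. Using $|1-uz|\le1$ for $u\in[0,1]$, we obtain

$$a'=se^{\mathrm i\beta}\int_0^1(1-uz)^Kdu=se^{\mathrm i\beta}(1+\varepsilon),\qquad|\varepsilon|\le s/2.$$

Thus $|a'|\ge s/2$ and $\arg a'\ge\beta-s>\vartheta$. Also $\arg a'\le\pi/2$, because $|1-a'|\le1$.

The admissible set is convex. It contains $0$ and $1$, as seen by taking all $w_k=w_0$, or $w_k=0$ for all $k\ge1$. The ray of angle $\vartheta$ meets the segment $[a',1]$ at a point of modulus at least $\min\{|a'|,1\}/\sqrt2\ge\omega/34$.

For $\tau\le1/68$, Eq. (10) now shows that $a$ is a convex combination of $0$, $1$, and $a'$. The weights and the Gram matrices are bounded and continuous in $\omega$. □

We can now prove the main results.

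**Proof of Theorem 4.2.** (a) For $K=1$, the map is a constant $b$, and the loss $\frac L2\|\cdot-(b,0)\|^2$ realizes it.

Let $K\ge2$. Put $\theta=\pi/(K+1)$, $c=\cos\theta$, $s=\sin\theta$, and $\ell=c/(1+c)$. Define

$$u(x)=\tfrac12\big(x+\mathcal T(x)/r_K\big),\qquad v(x)=\tfrac12\big(x-\mathcal T(x)/r_K\big).$$

Write $\Delta$ for the difference between values at $x'$ and $x$. The Lipschitz condition says that $\langle\Delta u,\Delta v\rangle\ge0$.

With $c_k=\cos k\theta$ and $s_k=\sin k\theta$, define unit vectors in $\mathbb R^3$ by

$$q_k=(c_k,s_k,0),\qquad q_k^\perp=(-s_k,c_k,0),\qquad p_k=c_kq_k-\ell s_kq_k^\perp+\sqrt{1-\ell^2}\,s_k\,(0,0,1).$$

We use $q_{k-1}=cq_k-sq_k^\perp$ and $q_{k-1}^\perp=sq_k+cq_k^\perp$, together with the identities

$$c(c_{k-1}-c_k)=\ell s(s_{k-1}+s_k),\qquad c^2+\ell s^2=c.$$

For $1\le k\le K$, they give

$$\begin{aligned}
\langle q_{k-1}-cq_k,q_k\rangle&=0,\\
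\langle q_{k-1}-cq_k,p_k\rangle=\langle p_{k-1}-cp_k,q_k\rangle&=\ell ss_k=:b_k\ge0,\\
\langle p_{k-1}-cp_k,p_k\rangle&=(1-c)(1-\ell^2)s_{k-1}s_k=:a_k\ge0.
\end{aligned}$$

Set $X_k=c^k(p_k\otimes u+q_k\otimes v)\in\mathbb R^{3d}$. These maps are bounded, and $X_0(x)=(x,0,0)$. Since $\sigma=h=1$, Lemma A.4 uses $P_k=X_{k-1}-X_k$ and $Y_k=X_k$. With primes denoting values at $x'$,

$$\langle P_k(x),X_k(x')\rangle=c^{2k-1}\big[a_k\langle u,u'\rangle+b_k\langle u,v'\rangle+b_k\langle v,u'\rangle\big].$$

This expression is symmetric in $x$ and $x'$. For $\varphi_k=\frac12\langle P_k,X_k\rangle$, the slack in Eq. (8) is therefore

$$\tfrac12c^{2k-1}\big[a_k\|\Delta u\|^2+2b_k\langle\Delta u,\Delta v\rangle\big]\ge0.$$

The first coordinates of $p_K$ and $q_K$ are $c^2+\ell s^2=c$ and $-c$. Thus the first block of $X_K$ is $c^{K+1}(u-v)=\mathcal T$. Lemma A.4 completes the proof of (a).

(b) By averaging, it suffices to treat one device. Let $\delta_k$ be the difference between the two trajectories after $k$ levels. Eq. (5) and monotonicity of subgradients give $\|\delta_k\|^2\le\langle\delta_k,\delta_{k-1}\rangle$.

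We may assume $\langle\delta_K,\delta_0\rangle<0$, so that all $\delta_k$ are nonzero. Let $\theta_1,\dots,\theta_{K+1}$ be the angles between consecutive vectors in $\delta_0,\dots,\delta_K,-\delta_0$. They are all acute, and their sum is at least $\pi$. Concavity of $\log\cos$ gives

$$-\langle\delta_K,\delta_0\rangle\le\|\delta_0\|^2\prod_{k=1}^{K+1}\cos\theta_k\le r_K\|\delta_0\|^2.\qquad\square$$

**Proof of Theorem 4.4.** We use only the representation $G=\lambda H$ with $H\in\mathcal H$. With $A=I-H$, we have $u_t=A(x_t)$ and $u^\star:=A(x^\star)=-\nu x^\star$.

Put $c_z=\rho\nu/(\pi(1-\rho))$ and $z^\star=c_zx^\star$. Eq. (4) gives $0<c_z<(1-\rho^2)^\alpha$ and

$$z^\star=\rho(z^\star-u^\star/\pi),\qquad(1-\rho^2)^\alpha x^\star=z^\star-\frac\rho{2\pi}u^\star.$$

Define $e_t$ and $a_t$ as in Lemma A.3, and let $w_t=\rho^{-t}(z_t-z^\star)$. Subtracting these stationary equations from Algorithm 1 gives, for $0\le t\le T$,

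$$w_{t+1}=w_t-\frac{a_t}\pi,\qquad(\mathcal Me)_t=w_t-\frac{a_{t-1}}{2\pi}-b_tx^\star. \tag{12}$$

Here $b_0=1-c_z$, and $b_t=\sum_{j\ge1}m_{t+j}\rho^{t+2j}$ for $t\ge1$. The $m_j$ are nonincreasing and $b_0\ge\sum_jm_j\rho^{2j}$, so $1\ge b_0\ge b_1\ge\cdots\ge0$.

By the first identity in Eq. (12),

$$\sum_{t=0}^T\Big\langle a_t,w_t-\frac{a_{t-1}}{2\pi}\Big\rangle=\frac\pi2\big(\|w_0\|^2-\|w_{T+1}\|^2\big)+\frac1{4\pi}\sum_{t=0}^{T+1}\|a_t-a_{t-1}\|^2.$$

The last term equals the right side of Eq. (6). Lemma A.3 therefore yields

$$\|w_{T+1}\|^2\le\|w_0\|^2-2\Big\langle\sum_{t=0}^Tb_t(w_t-w_{t+1}),\,x^\star\Big\rangle. \tag{13}$$

Let $R=\|x^\star\|$ and $W=\max_{t\le T+1}\|w_t\|$. Note that $\|w_0\|\le R$. Summation by parts writes the sum in Eq. (13) as a nonnegative combination of the vectors $w_0-w_{t+1}$ with total weight $b_0\le1$. Its norm is thus at most $R+W$.

Eq. (13) also holds at every earlier horizon. Hence $W^2\le R^2+2R(R+W)$, which gives $W\le3R$. Eq. (12) now implies $\|(\mathcal Me)_t\|\le7R$ for $t\le T$.

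The inverse of $\mathcal M$ is convolution with the coefficients of $(1-\rho\zeta)^{-\alpha}$. These are nonnegative and sum to $(1-\rho)^{-\alpha}$. Therefore

$$\|x_T-x^\star\|\le7(1-\rho)^{-\alpha}\rho^TR.$$

If $\rho\ge1/2$, Eq. (4) gives $2(1-\rho)^{1+\alpha}\ge\nu/(2\pi)\ge1/(2\pi\kappa)$, and so

$$1-\rho\ge(4\pi\kappa)^{-1/(1+\alpha)}.$$

If $\rho<1/2$, the same bound holds because its right side is below $1/2$. Finally, $7(1-\rho)^{-\alpha}\le7\sqrt{4\pi\kappa}\le25\sqrt\kappa$. □

**Proof of Theorem 4.5.** Take $\tau$ from Lemma A.5, and let $\mathbf e_1$ be the first coordinate vector. Consider the affine map

$$\mathcal T(x)=\lambda(x-\tau Qx+\tau\mathbf e_1),\qquad x\in\mathbb R^d.$$

*Step 1: the fixed point has a long tail.* The fixed point $\bar x$ of $\mathcal T$ solves $(\nu I+\tau Q)\bar x=\tau\mathbf e_1$. Let $q\in(0,1)$ solve $\tau(1-q)^{1+\alpha}=\nu q$. For the infinite matrix $Q$ and the vector $x^\infty=(q^p)_{p\ge1}$,

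$$(Qx^\infty)_p=-q^{p-1}(1-q)^{1+\alpha}+\mathbb 1[p=1].$$

Thus $x^\infty$ solves the infinite system. Its first $d$ coordinates solve the finite system up to a residual of norm at most $4\tau q^d\|x^\infty\|$. Since $\|(\nu I+\tau Q)^{-1}\|\le1/\nu$, we have $\bar x\to x^\infty$ in $\ell_2$ as $d\to\infty$. Fix $d>T$ large enough that

$$\Big(\sum_{p>T}\bar x_p^2\Big)^{1/2}\ge\tfrac12q^T\|\bar x\|>0. \tag{14}$$

Since $\kappa\ge2$, we have $\nu\le2/\kappa\le1$. The equation for $q$ then gives $q\ge\tau/4$ and $1-q\le(2/(\tau\kappa))^{1/(1+\alpha)}$. Hence

$$\log(1/q)\le(1-q)/q\le8\tau^{-2}\kappa^{-1/(1+\alpha)}. \tag{15}$$

*Step 2: two tied devices realize $\mathcal T$ on any bounded set.* Choose coordinates in Lemma A.5 so that $V_0x=(x,0)$. Define

$$X_k(x)=\sigma^k\Big(V_0-\sum_{j=1}^kV_j\Big)x+\mathbb 1[k=K]\,\lambda\tau V_0\mathbf e_1.$$

By Eq. (11), the first block of $X_K$ is $\mathcal T$. The maps $P_k$ and $Y_k$ of Lemma A.4 are affine, with linear parts

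$$\sigma^{k-1}V_k/h\qquad\text{and}\qquad\sigma^{k-1}\Big(V_0-\sum_jS_{kj}V_j\Big).$$

These have orthogonal ranges by Eq. (11). Thus Eq. (8) holds with equality for $\varphi_k(x)=\langle P_k(0),Y_k(x)\rangle$. Lemma A.4 realizes $\mathcal T$ using $Kd+1$ auxiliary coordinates.

*Step 3: each round reveals one coordinate.* Let $d_1=(K+1)d+T+2$. We build a matrix $U$ with orthonormal columns $U_1,\dots,U_d$ while running the server method.

When it queries $x_t$, for $t=0,\dots,T-1$, choose $U_{t+1}$ orthogonal to $x_0,\dots,x_t$ and to the earlier columns. Answer with

$$\lambda\big(x_t-\tau U(QU^\top x_t-\mathbf e_1)\big). \tag{16}$$

All later columns will also be orthogonal to $x_t$, so $U^\top x_t$ is supported on the first $t$ coordinates. Since $Q_{pl}=0$ for $p>l+1$, the answer involves only $U_1,\dots,U_{t+1}$ and is well defined.

After the method outputs $x_T$, choose the remaining columns and $Kd+1$ auxiliary directions. Take them orthonormal, and orthogonal to the earlier columns and to $x_0,\dots,x_T$. The dimension $d_1$ is large enough for this.

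Apply Step 2 to a bounded set containing $\bar x$ and all $U^\top x_t$. Place the two resulting losses on the span of $U$ and the auxiliary directions. On the orthogonal complement, add $\frac\mu2\|\cdot\|^2$ to each loss.

These losses satisfy Assumption 4.1. Every query has zero auxiliary component, so their inner function gives exactly the answers in Eq. (16). Its unique fixed point is $x^\star=U\bar x$. Since $x_T$ is orthogonal to $U_{T+1},\dots,U_d$, Eqs. (14) and (15) prove the theorem with $C=8\tau^{-2}$. □

**Proof of Corollary 4.7.** Here $G\in\mathcal H$ with $h=1$. Choose $\nu=\epsilon/2$ and $\lambda=1/(1+\nu)$, and run Algorithm 1 on $\lambda G$.

The fixed point $x_\lambda$ of $\lambda G$ satisfies $x_\lambda-G(x_\lambda)=-\nu x_\lambda$. Since $I-G$ is monotone, $\langle x_\lambda,x_\lambda-x^\star\rangle\le0$, and so $\|x_\lambda\|\le\|x^\star\|$. Since $I-G$ is $2$-Lipschitz,

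$$\|x_T-G(x_T)\|\le\tfrac\epsilon2\|x^\star\|+2\|x_T-x_\lambda\|.$$

The proof of Theorem 4.4 applies to $\lambda G$ with $\kappa=1+2/\epsilon$ and gives the upper bound.

For the lower bound, apply Theorem 4.5 with $\eta=1/L$ and with $\mu$ chosen so that $\kappa=1/(8\epsilon)$. These losses are convex and $L$-smooth, and

$$\|x_T-G(x_T)\|\ge\frac{\|x_T-x^\star\|}\kappa\ge4\epsilon\exp\!\big(-CT\kappa^{-\frac{K+1}{K+3}}\big)\|x^\star\|.$$

This exceeds $\epsilon\|x^\star\|$ unless $T\ge C^{-1}(\log4)\,\kappa^{\frac{K+1}{K+3}}$. □
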